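\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\ME}{\mathsf{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\br}[1]{\langle#1\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Sharp exponents in maximum likelihood drift estimation]
{Sharp sampling and regularity exponents\\ in drift estimation for Gaussian noise\\ comparable to fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

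\begin{abstract}
We consider the model $X_t=\theta t+B_t$, $t\in[0,T]$. The noise $B$ is a centered Gaussian process with stationary increments whose covariance form on $[0,T]$ lies between that of a fractional Brownian motion with Hurst index $H\in(0,1)$ and $\kappa$ times that form, $\kappa>1$. We prove that observation on any grid of mesh $\delta$ loses at most a fraction $C(\delta/T)^\beta$ of the Fisher information about $\theta$, where $\beta=\frac4\pi\arctan\kappa^{-1/2}$. This exponent cannot be increased for any $H$ and $\kappa$. It also determines the optimal Sobolev regularity, in this class, of the weight function of the maximum likelihood estimator. For $H>1/2$, the integral equation for the weight function is solvable in $L_2$ for every such noise if and only if $(\kappa-1)/(\kappa+1)<\sin\pi H$. The proofs rest on a comparison theorem for two noises with comparable covariance forms, neither of which has to be fractional.
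\end{abstract}

\maketitle

\section{Introduction}

Suppose that an unknown parameter $\theta\in\R$ has to be estimated from the process
\begin{equation}\label{eq:model}
X_t=\theta t+B_t,\qquad t\in[0,T],
\end{equation}
where the noise $B$ is centered and Gaussian, starts at zero and has stationary increments. For a fractional Brownian motion $B^H$, the maximum likelihood estimator is known explicitly in continuous time \citep{NVV}, and its discrete version was studied by \citet{HNXZ}. Sums of two independent noises of this kind are treated in \citet{CCK}, \citet{MV} and \citet{MRY}.

\citet{MRS} constructed the discrete and the continuous estimator for a general noise whose covariance has an integrable mixed derivative $K(t-s)$. The continuous estimator is proportional to $\int_0^Th_T\,dX$, where
\begin{equation}\label{eq:integral}
\int_0^TK(t-s)h_T(s)\,ds=1,\qquad t\in[0,T].
\end{equation}
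Their key assumption is that \eqref{eq:integral} has a solution in $L_2[0,T]$. They show that the estimator has independent increments in $T$ and that its variance does not exceed that of the discrete estimator. This raises three questions. When does the key assumption hold? How much is lost by discrete observation? How regularly does the Fisher information $I(T)$ grow with $T$?

We answer these questions for noise that resembles $B^H$ only in the following rough sense: for some $H\in(0,1)$ and $\kappa>1$, and for all step functions $g$,
\begin{equation}\label{eq:class}
\var\int_0^Tg\,dB^H\le\var\int_0^Tg\,dB\le\kappa\var\int_0^Tg\,dB^H .
\end{equation}
No smoothness of the covariance and no spectral density are required. All three answers are governed by one number, which does not depend on $H$:
\begin{equation}\label{eq:beta}
\beta=\frac4\pi\arctan\frac1{\sqrt\kappa}
=\frac2\pi\arccos\frac{\kappa-1}{\kappa+1}\in(0,1).
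\end{equation}
Let $\hat\theta_T$ be the continuous estimator, and let $\hat\theta_\Lambda$ be the estimator based on a grid $\Lambda$ of mesh $|\Lambda|$. Under \eqref{eq:class} we prove that
\[
1-\frac{\var\hat\theta_T}{\var\hat\theta_\Lambda}\le C\Bigl(\frac{|\Lambda|}T\Bigr)^\beta,
\qquad
\frac1{I(T)}\int_EdI\le C\Bigl(\frac{|E|}T\Bigr)^\beta
\]
for every grid and every Borel set $E\subset[T/2,T]$, with $C=C(H,\kappa)$. We also prove that $h_T$ belongs to the Sobolev spaces of all orders below $\frac12-H+\frac\beta2$. An explicit noise shows that none of these exponents can be increased, for any $H$ and $\kappa$. In particular, for $H>1/2$, condition \eqref{eq:class} guarantees the solvability of \eqref{eq:integral} in $L_2$ exactly when
\[
\frac{\kappa-1}{\kappa+1}<\sin\pi H .
\]
The slow rate occurs only at exceptional horizons: for a fixed noise satisfying \eqref{eq:class}, the sampling loss is $O(|\Lambda|)$ for almost every horizon in $(0,T]$.

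The closest earlier result is due to \citet{Bes}. In our terms, he proved for $H=1/2$ that $I$ is absolutely continuous and that $I'$ is a Muckenhoupt $A_2$ weight, with a characteristic bounded by a power of $\kappa$. This implies the second inequality above with some positive exponent. We find the best exponent and treat every $H$. A related discrete problem concerns the growth of orthonormal polynomials for a weight $1\le w\le\kappa$ on the circle; see \citet{Den} for lower bounds and for an upper bound due to F.~Nazarov. Such a pointwise condition is more restrictive than a comparison of forms on one interval, and our sharpness statements do not concern it.

Our method is to join two noises by a holomorphic family of covariance forms. Stationarity gives an identity that confines a certain harmonic function essentially to a bounded interval, and $\beta/2$ appears as a harmonic measure. The same argument reduces sharpness to the computation of one derivative at $B^H$. The use of holomorphic families for sharp distortion bounds follows \citet{Ast}, and analytic dependence on the ratio of two positive forms is familiar from the theory of composites \citep{GP}. The number \eqref{eq:beta} is also the H\"older exponent found by \citet{PS} for isotropic elliptic equations in the plane, although we do not use their result.

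Section~\ref{sec:discr} contains two facts about discrete observations. Section~\ref{sec:cont} deals with continuous observations; it contains the comparison theorem, the main estimates and the examples.

\section{Estimation by discrete observations}\label{sec:discr}

By a \emph{noise} we mean a centered, mean-square continuous Gaussian process with stationary increments whose increments over any grid of the observation interval have a nonsingular distribution. Only increments matter, so the interval may be translated. We often take it to be $[-1,1]$.

\subsection{The estimator and its information}
A grid $\Lambda=\{t_0<\dots<t_N\}$ always contains the endpoints of the interval, and $|\Lambda|=\max_k(t_k-t_{k-1})$. Let $\Gamma_\Lambda$ be the covariance matrix of the increments of $B$ over $\Lambda$. For continuous real functions $\psi$ and $\chi$ put
\[
z_\psi=\Bigl(\int_{t_{k-1}}^{t_k}\psi(t)\,dt\Bigr)_{k=1}^N,
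\qquad
\br{\psi,\chi}_\Lambda=z_\psi^\top\Gamma_\Lambda^{-1}z_\chi .
\]
The Fisher information about $\theta$ is $I_\Lambda=\br{1,1}_\Lambda$. If $\Delta X$ is the vector of observed increments, then the maximum likelihood estimator is $\hat\theta_\Lambda=z_1^\top\Gamma_\Lambda^{-1}\Delta X/I_\Lambda$, and its variance is $1/I_\Lambda$ \citep{MRS}.

\subsection{Properties of the information}
The next two lemmas concern regular grids. Their proofs use only that $\Gamma_\Lambda$ is a symmetric positive definite Toeplitz matrix. The first lemma is an identity of Christoffel--Darboux type.

\begin{lemma}\label{lem:identity}
Let $\Lambda$ be a regular grid of $[-1,1]$ with step $\eta$. Let $e(t)=e^{yt}$, $y>0$, and $y_\eta=\frac2\eta\tanh\frac{y\eta}2$. Then
\[
\br{1,e}_\Lambda\,\br{1+y_\eta t,e}_\Lambda=\br{1,1}_\Lambda\,\br{e,e}_\Lambda .
\]
\end{lemma}

\begin{proof}
Put $a=\br{1,e}_\Lambda/\br{1,1}_\Lambda$ and $d=\Gamma_\Lambda^{-1}(z_e-az_1)$. Since $z_1^\top d=0$, we can write $d_k=g_k-g_{k-1}$ with $g_0=g_N=0$. Let $m_k=g_k+g_{k-1}$. The quadratic form of $\Gamma_\Lambda$ takes the same value at $(g_1,\dots,g_{N-1},0)$ and at $(0,g_1,\dots,g_{N-1})$. Hence $m^\top\Gamma_\Lambda d=0$, that is, $m^\top z_e=a\,m^\top z_1$. Summation by parts gives
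\[
d^\top z_e=-\tfrac12\eta y_\eta\,m^\top z_e,\qquad d^\top z_t=-\tfrac12\eta\,m^\top z_1 .
\]
Therefore $d^\top z_e=ay_\eta\,d^\top z_t$, which reads
\[
\br{e,e}_\Lambda-a\br{1,e}_\Lambda=ay_\eta\bigl(\br{t,e}_\Lambda-a\br{t,1}_\Lambda\bigr).
\]
Finally, $\br{t,1}_\Lambda=0$, because $\Gamma_\Lambda$ is invariant under time reversal.
\end{proof}

The second lemma estimates the information carried by one more observation.

\begin{lemma}\label{lem:step}
Let $y,\eta>0$, $\rho=e^{-y\eta}$ and $f(t)=e^{-yt}$. For the grid $\Lambda=\{0,\eta,\dots,n\eta\}$, $n\ge1$, put
\[
I_n=\br{1,1}_\Lambda,\qquad G_n=\br{f,f}_\Lambda,\qquad V_n=\br{1,f}_\Lambda^2/G_n,
\]
and let $m_n=1-\rho+(G_{n+1}-G_n)/G_n$. Then
\[
\frac{(1-\rho)^2V_n}{4m_n}\le I_{n+1}-I_n\le4V_nm_n .
\]
\end{lemma}

\begin{proof}
Let $\varphi_j$ be the real orthonormal polynomials of the Toeplitz matrix, and let $k_n(z,w)=\sum_{j<n}\varphi_j(z)\varphi_j(w)$. Then $G_n$ is a constant multiple of $k_n(\rho,\rho)$, and
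\[
I_{n+1}-I_n=\eta^2\varphi_n(1)^2,\qquad V_n=\eta^2k_n(1,\rho)^2/k_n(\rho,\rho).
\]
Put $p=\varphi_n(\rho)$ and $q=\rho^n\varphi_n(1/\rho)$. The Christoffel--Darboux formula \citep[Section~2.2]{Sim} gives
\[
(1-\rho)k_n(1,\rho)=\varphi_n(1)(q-p),\qquad(1-\rho^2)k_n(\rho,\rho)=q^2-p^2 .
\]
Consequently,
\[
\varphi_n(1)=\frac{(1-\rho)k_n(1,\rho)}{q-p}=\frac{k_n(1,\rho)(q+p)}{(1+\rho)k_n(\rho,\rho)} .
\]
Both inequalities follow, since
\[
(q\pm p)^2\le2(1-\rho^2)k_n(\rho,\rho)+4p^2\le4m_nk_n(\rho,\rho).\qedhere
\]
\end{proof}

\section{Estimation by continuous observations}\label{sec:cont}

\subsection{Likelihood function and the weight of the estimator}
For real step functions on the observation interval define the \emph{covariance form}
\[
\Gamma(f,g)=\ME\Bigl[\int f\,dB\int g\,dB\Bigr],
\]
and let $\cH$ be their completion with respect to $\Gamma$. We call a continuous function $\psi$ \emph{admissible} if $g\mapsto\int\psi g\,dt$ extends to a bounded functional on $\cH$. In this case the functional equals $\Gamma(\psi^\sharp,\cdot)$ for a unique $\psi^\sharp\in\cH$, and we put $\br{\psi,\chi}=\Gamma(\psi^\sharp,\chi^\sharp)$.

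Suppose that $1$ is admissible on $[0,T]$. Write $h_T=1^\sharp$ and $I(T)=\br{1,1}$; thus $h_T$ is the weak solution of \eqref{eq:integral}. By the Cameron--Martin theorem, the likelihood in the model \eqref{eq:model} is $\exp\{\theta\int h_T\,dX-\frac12\theta^2I(T)\}$. Hence
\[
\hat\theta_T=\frac1{I(T)}\int_0^Th_T\,dX,\qquad\var\hat\theta_T=\frac1{I(T)} .
\]

Let $S_\Lambda$ be the space of step functions on a grid $\Lambda$. Then $\br{\psi,\chi}_\Lambda$ is the inner product of the orthogonal projections of $\psi^\sharp$ and $\chi^\sharp$ onto $S_\Lambda$. By mean-square continuity it tends to $\br{\psi,\chi}$ as $|\Lambda|\to0$. Also,
\begin{equation}\label{eq:loss}
1-\frac{\var\hat\theta_T}{\var\hat\theta_\Lambda}=\frac{I(T)-I_\Lambda}{I(T)}
=\frac1{I(T)}\min_{g\in S_\Lambda}\Gamma(h_T-g,h_T-g).
\end{equation}
Likewise, the weight for a subinterval is the projection of $h_T$ onto the closed span of the step functions on that subinterval. This is the property behind the independence of increments found by \citet{MRS}.

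\subsection{Comparison of two noises}
We work on $[-1,1]$. For $y\ge1$ let $e(t)=e^{yt}$ and
\[
D(y)=\frac{\br{1,e}^2}{\br{1,1}\br{e,e}} .
\]
This is the squared correlation between the score of the linear drift and the score of a drift concentrated within distance about $1/y$ of the end of the record. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

\begin{theorem}\label{th:compare}
Let two noises have covariance forms with $\Gamma^0\le\Gamma\le\kappa\Gamma^0$ on $[-1,1]$, where $\kappa>1$. Assume that $1$, $t$ and $e^{yt}$, $y\ge1$, are admissible. Let $D^0$ and $D$ correspond to $\Gamma^0$ and $\Gamma$. For $b\in(0,2)$ define $b'\in(0,b)$ by
\[
\tan\frac{\pi b'}4=\frac1{\sqrt\kappa}\tan\frac{\pi b}4 .
\]
Then the following statements hold, all bounds being for $y\ge1$.
\begin{enumerate}[(i)]
\item If $D^0(y)\lesssim y^{-b}$, then $D(y)\lesssim y^{-b'}$.
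\item If $D^0(y)\gtrsim y^{b-2}$, then $D(y)\gtrsim y^{b'-2}$.
\item Let $P=(\Gamma-\Gamma^0)/(\kappa-1)$. Suppose that $D^0(y)\asymp y^{-1}$ and
\begin{equation}\label{eq:firstorder}
-\frac{P(1^\sharp,e^\sharp)}{\Gamma^0(1^\sharp,e^\sharp)}\ge\frac{\log y}{2\pi}-C_0,
\end{equation}
where $\sharp$ refers to $\Gamma^0$. Then $D(y)\asymp y^{-\beta}$, with $\beta$ given by \eqref{eq:beta}.
\end{enumerate}
The constants depend only on $\kappa$, $b$, $\Gamma^0$ and the constants in the hypotheses.
\end{theorem}

\begin{proof}
\emph{Step 1: a holomorphic family.}
Regard $P$ as a self-adjoint operator on $(\cH,\Gamma^0)$, so that $0\le P\le1$. For $\re s>0$ and real admissible $\psi,\chi$ define
\[
\br{\psi,\chi}_s=\Gamma^0\Bigl(\bigl(s^{-1}(1-P)+sP\bigr)^{-1}\psi^\sharp,\chi^\sharp\Bigr),
\]
where $\sharp$ refers to $\Gamma^0$. By the spectral theorem, this symmetric form is holomorphic in $s$, and its real part is positive definite.

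For $s>0$ it is the bracket associated with the form $s^{-1}(\Gamma^0-P)+sP$. That form is equivalent to $\Gamma^0$ and has Toeplitz matrices on regular grids. It equals $\Gamma^0$ for $s=1$ and $\kappa^{-1/2}\Gamma$ for $s=\sqrt\kappa$. Put $\ell(t)=t+1/y$. Letting $\eta\to0$ in Lemma~\ref{lem:identity}, we get
\begin{equation}\label{eq:identity}
y\,\br{1,e}_s\br{\ell,e}_s=\br{1,1}_s\br{e,e}_s
\end{equation}
for $s>0$. By analytic continuation, \eqref{eq:identity} holds for $\re s>0$.

\emph{Step 2: two positive harmonic functions.}
Fix $y$, put $L=\log y$, and define
\[
D_1(s)=\frac{\br{1,e}_s^2}{\br{1,1}_s\br{e,e}_s},\qquad
D_2(s)=\frac{\br{\ell,e}_s^2}{\br{\ell,\ell}_s\br{e,e}_s} .
\]
Then $D_1(1)=D^0(y)$ and $D_1(\sqrt\kappa)=D(y)$. By \eqref{eq:identity},
\begin{equation}\label{eq:product}
D_1(s)D_2(s)=y^{-2}\br{1,1}_s/\br{\ell,\ell}_s\ne0 .
\end{equation}
For $\psi\in\{1,\ell\}$ and $0<a\le1$, the symmetric matrix
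\[
\begin{pmatrix}\br{\psi,\psi}_s&a\br{\psi,e}_s\\a\br{\psi,e}_s&\br{e,e}_s\end{pmatrix}
\]
has positive definite real part, so it is nonsingular. Thus $D_1$ and $D_2$ omit the ray $[1,\infty)$.

The map $\omega\mapsto4\omega/(1+\omega)^2$ takes the unit disc conformally onto the complement of this ray. Hence $D_j=4\omega_j/(1+\omega_j)^2$, where $\omega_j$ is holomorphic and $0<|\omega_j|<1$. The functions $u_j=-\log|\omega_j|$ are positive and harmonic. For $s>0$ we have $0<\omega_j<1$, and therefore
\begin{equation}\label{eq:Du}
e^{-u_j(s)}\le D_j(s)\le4e^{-u_j(s)} .
\end{equation}
Formula \eqref{eq:product} gives
\begin{equation}\label{eq:sum}
u_1+u_2=2L+v,\qquad
v=\log\left|\frac{16\,\br{\ell,\ell}_s}{\br{1,1}_s(1+\omega_1)^2(1+\omega_2)^2}\right| .
\end{equation}
The functions $\br{\ell,\ell}_s$, $\br{1,1}_s$ and $1+\omega_j$ have positive real parts. So the harmonic conjugate of $v$ that vanishes at $s=1$ is bounded by $3\pi$. Moreover, $|v(1)|\le C$, because $\br{\ell,\ell}_1=\br{t,t}_1+y^{-2}\br{1,1}_1$.

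Pass to the unit disc by $\zeta=(s-1)/(s+1)$, and let $m$ be the normalized Lebesgue measure on the circle. By Parseval's identity, the mean of $v^2$ over every circle centered at $0$ is at most $v(1)^2+9\pi^2$. Since $0<u_j<2L+v$, the functions $v$, $u_1$ and $u_2$ are Poisson integrals of their boundary values, and these satisfy
\begin{equation}\label{eq:boundary}
0\le u_j\le2L+|v|,\qquad\int|v|\,dm\le C .
\end{equation}
In particular, $|v(\sqrt\kappa)|\le C$. We continue to label interior points by $s$.

\emph{Step 3: harmonic measure.}
Put $\gamma=-\cos\frac{\pi b}2$ and $\mathcal A=\{e^{i\phi}:\cos\phi<\gamma\}$. In the variable $s$ this arc is the segment of the imaginary axis where $|s|<\tan\frac{\pi b}4$. Its harmonic measure at $s>0$ is $\frac2\pi\arctan(s^{-1}\tan\frac{\pi b}4)$. This equals $b/2$ at $s=1$ and $b'/2$ at $s=\sqrt\kappa$.

On the circle let $d_j=u_j-2L\,\mathsf 1_{\mathcal A}$. By \eqref{eq:boundary},
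\begin{equation}\label{eq:sign}
(\cos\phi-\gamma)\,d_j\ge-2|v| .
\end{equation}
The Poisson kernel at the point $s=\sqrt\kappa$ is a smooth function of $\cos\phi$ with positive derivative. So it equals $p_0+q(\phi)(\cos\phi-\gamma)$, where $p_0>0$ is a constant and $0<q\le C$. Integrating $d_j$ against it, we obtain
\begin{equation}\label{eq:poisson}
u_j(\sqrt\kappa)-b'L=p_0\bigl(u_j(1)-bL\bigr)+\int q(\phi)(\cos\phi-\gamma)\,d_j\,dm .
\end{equation}
The last integral is at least $-C$, by \eqref{eq:boundary} and \eqref{eq:sign}. For $j=1$ this and \eqref{eq:Du} prove (i).

Under the hypothesis of (ii), formula \eqref{eq:sum} gives $u_2(1)\ge bL-C$. Hence $u_2(\sqrt\kappa)\ge b'L-C$ and $u_1(\sqrt\kappa)\le(2-b')L+C$. This proves (ii).

\emph{Step 4: the extremal case.}
In (iii) take $b=1$, so that $\gamma=0$ and $b'=\beta$. We have
\[
\partial_s\br{\psi,\chi}_s\big|_{s=1}=\Gamma^0(\psi^\sharp,\chi^\sharp)-2P(\psi^\sharp,\chi^\sharp).
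\]
Thus the logarithmic derivatives of $\br{1,1}_s$ and $\br{e,e}_s$ at $s=1$ lie in $[-1,1]$, and \eqref{eq:firstorder} yields $(\log D_1)'(1)\ge2L/\pi-C$. Since $|\omega_1'(1)|\le1$ by Cauchy's estimate, the derivative of $u_1$ along the real axis satisfies $u_1'(1)\le-2L/\pi+C$.

Differentiation of the Poisson formula shows that $u_1'(1)=\int u_1\cos\phi\,dm$. Also, $\int_{\mathcal A}\cos\phi\,dm=-1/\pi$. Therefore $\int d_1\cos\phi\,dm\le C$. By \eqref{eq:sign},
\[
\int q\,d_1\cos\phi\,dm\le C\int\bigl(d_1\cos\phi+2|v|\bigr)\,dm\le C .
\]
Now \eqref{eq:poisson} gives $u_1(\sqrt\kappa)=\beta L+O(1)$, which proves (iii).
\end{proof}

\subsection{Noise comparable to fractional Brownian motion}
Let $\Gamma^H$ be the covariance form of $B^H$. Condition \eqref{eq:class} can be restated as follows.

\begin{assumption}\label{ass:main}
For some $H\in(0,1)$ and $\kappa>1$, the noise $B$ satisfies $\Gamma^H\le\Gamma\le\kappa\Gamma^H$ on the step functions on $[0,T]$.
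\end{assumption}

Multiplying $B$ by a constant changes neither the estimators nor the ratios of their variances, so the lower constant $1$ is only a normalization. The assumption passes to subintervals and is invariant under the scaling $B_t\mapsto a^{-H}B_{at}$. We may therefore choose $T$ freely in the proofs. From now on, constants depend only on $H$ and $\kappa$ unless we say otherwise.

Write $\hat g(x)=\int e^{ixt}g(t)\,dt$. By the spectral representation of $B^H$, the value $\Gamma^H(g,g)$ is a constant multiple of
\[
\norm g^2=\int_\R|\hat g(x)|^2|x|^{1-2H}\,dx .
\]
Under Assumption~\ref{ass:main}, $\cH$ consists of all real distributions that are supported in the closed interval and have finite norm. Indeed, dilation and mollification approximate such a distribution by test functions, and test functions are limits of step functions; see \eqref{eq:jackson} below. All smooth functions are admissible. The spaces that correspond to the intervals $[0,t]$ increase continuously with $t$, so their brackets are continuous in $t$.

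We use the following result of \citet{DZ}, translated to $[-1,1]$. With the norm given by $\Gamma^H$, the Fourier transforms of the elements of the complexified space $\cH$ form a Hilbert space of entire functions. Its reproducing kernel at $w$ is $\cK(\cdot,\bar w)$, where
\begin{equation}\label{eq:kernel}
\cK(x,w)=\frac{A_1(x)A_0(w)-A_0(x)A_1(w)}{x-w},
\end{equation}
\[
A_0(x)=c_Hx^HJ_{-H}(x),\qquad A_1(x)=c_Hx^HJ_{1-H}(x).
\]
Here $c_H>0$ and $J_\nu$ is the Bessel function. The entire function $A_0$ is even, and $A_1$ is odd.

Write $A_0(iy)=a_0$ and $A_1(iy)=ia_1$. These numbers are positive, and the asymptotics of Bessel functions give $a_0\asymp a_1\asymp y^{H-1/2}e^y$ for $y\ge1$. For the noise $B^H$ we obtain
\begin{equation}\label{eq:fbm}
\br{1,e}=\cK(0,iy)=\frac{A_0(0)a_1}y,\qquad\br{e,e}=\cK(-iy,iy)=\frac{a_0a_1}y .
\end{equation}

\begin{corollary}\label{cor:D}
If Assumption~\ref{ass:main} holds on $[-1,1]$, then for $y\ge1$
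\[
\br{1,1}\asymp1,\qquad\br{e,e}\asymp y^{2H-2}e^{2y},\qquad y^{\beta-2}\lesssim D(y)\lesssim y^{-\beta} .
\]
\end{corollary}

\begin{proof}
The value $\br{\psi,\psi}$ is the squared norm of a functional, so it differs from its value for $B^H$ by a factor of at most $\kappa$. This gives the first two relations. By \eqref{eq:fbm}, $D^0(y)\asymp1/y$ for $\Gamma^0=\Gamma^H$. It remains to apply Theorem~\ref{th:compare} with $b=1$.
\end{proof}

\subsection{Properties of the estimator}
We begin with the growth of the information. Here $|E|$ denotes the Lebesgue measure of $E$.

\begin{theorem}\label{th:info}
Under Assumption~\ref{ass:main}, for every Borel set $E\subset[T/2,T]$,
\begin{equation}\label{eq:info}
\Bigl(\frac{|E|}T\Bigr)^{2-\beta}\lesssim\frac1{I(T)}\int_EdI\lesssim\Bigl(\frac{|E|}T\Bigr)^\beta .
\end{equation}
In particular, $I$ is absolutely continuous on $[T/2,T]$, its derivative is positive almost everywhere, and $I'\in L_p[T/2,T]$ for $1\le p<1/(1-\beta)$.
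\end{theorem}

\begin{proof}
Take $T=4$, so that $I(T)\asymp1$. By approximation with respect to the measure $dI+dt$, we may assume that $E$ is a nonempty finite union of dyadic intervals. Put $y=2/|E|\ge1$ and $f(u)=e^{-yu}$. Let $G(t)=\br{f,f}$ and $V(t)=\br{1,f}^2/G(t)$, where the brackets are taken on $[0,t]$. After reflection and rescaling, Corollary~\ref{cor:D} applies with $yt/2$ in place of $y$. It gives
\begin{equation}\label{eq:GV}
G(t)\asymp y^{2H-2},\qquad y^{\beta-2}\lesssim V(t)\lesssim y^{-\beta},\qquad t\in[2,4].
\end{equation}

Let $\eta=2^{-j}\to0$. For $\psi\in\{1,f,1+f\}$, the bracket $\br{\psi,\psi}$ on the grid $\eta\mathbb Z\cap[0,t]$ is nondecreasing in $t$ and converges pointwise to a continuous function. The convergence is therefore uniform on $[2,4]$. So for small $\eta$ and $n\eta\in[2,4]$, the numbers $G_n$ and $V_n$ of Lemma~\ref{lem:step} also satisfy \eqref{eq:GV}.

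Sum over the $|E|/\eta$ indices $n$ for which the cell $(n\eta,(n+1)\eta)$ lies in $E$. Since $G_n$ is nondecreasing,
\[
\sum m_n\le y|E|+\frac{G_{4/\eta}}{G_{2/\eta}}\lesssim1 .
\]
By the Cauchy--Schwarz inequality, $\sum m_n^{-1}\gtrsim(|E|/\eta)^2$. Lemma~\ref{lem:step} now gives
\[
y^{\beta-2}\Bigl(\frac{(1-e^{-y\eta})|E|}\eta\Bigr)^2\lesssim\sum(I_{n+1}-I_n)\lesssim y^{-\beta},
\]
and \eqref{eq:info} follows as $\eta\to0$. The last assertion follows on taking $E=\{I'>\lambda\}$, which gives $|E|\lesssim\lambda^{-1/(1-\beta)}$.
\end{proof}

To pass from the information to the weight function and to sampling, we need two auxiliary statements. In both of them the interval is $[-1,1]$. For $g\in\cH$ put
\[
\tau_g(y)=\int_{|x|>y}|\hat g|^2|x|^{1-2H}\,dx,\qquad
M_g(y)=\int_\R\min\Bigl(1,\frac{x^2}{y^2}\Bigr)|\hat g|^2|x|^{1-2H}\,dx .
\]

\begin{lemma}\label{lem:tail}
Let Assumption~\ref{ass:main} hold on $[-1,1]$, and let $h=1^\sharp$. Then
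\[
D(y)\lesssim M_h(y)\lesssim I(2)-I(2-1/y),\qquad y\ge1 .
\]
\end{lemma}

\begin{proof}
Let $\delta=1/y$ and $\Delta=I(2)-I(2-\delta)$, and let $g$ be the weight for the interval $[-1,1-\delta]$. By stationarity of increments, for $0\le u\le\delta$ the translate $g(\cdot-u)$ is the weight for the translated interval. It is a projection of $h$, and its squared $\Gamma$-distance from $h$ equals $\Delta$. Hence
\[
\norm{h-g}^2\lesssim\Delta,\qquad\int|e^{iux}-1|^2|\hat g|^2|x|^{1-2H}\,dx\lesssim\Delta .
\]
Averaging over $u\in[0,\delta]$ gives $M_g(y)\lesssim\Delta$, and then $M_h(y)\lesssim\Delta$.

For the other inequality, fix a Schwartz function $\Psi$ with $\Psi(u)=e^u$ for $u\le1$ and $\int\Psi=0$. The function $\psi(t)=e^y\Psi(y(t-1))$ equals $e^{yt}$ near $[-1,1]$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\br{1,e}^2\lesssim M_h(y)\int\max\Bigl(1,\frac{y^2}{x^2}\Bigr)|\hat\psi|^2|x|^{2H-1}\,dx
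\lesssim M_h(y)\,y^{2H-2}e^{2y} .
\]
Corollary~\ref{cor:D} completes the proof.
\end{proof}

The next lemma is a standard estimate of Jackson type. We include the proof because the grid is arbitrary.

\begin{lemma}\label{lem:approx}
Let $g\in\cH$ and $\tau_g(y)\le Ay^{-b}$ for all $y>0$, where $0<b\le1$. Then for every grid $\Lambda$ there is $f\in S_\Lambda$ with $\norm{g-f}^2\lesssim A|\Lambda|^b$.
\end{lemma}

\begin{proof}
Let $\delta=|\Lambda|$. Passing to a subgrid, we may assume that all cells have lengths in $[\delta,3\delta]$. Extend the grid to $\R$ with the same property, and let $\Pi$ be the operator of averaging over cells. Put $r=\frac12-H$. We claim that
\begin{equation}\label{eq:jackson}
\norm{u-\Pi u}\lesssim\norm u,\qquad\norm{u-\Pi u}\lesssim\delta^{1-r}\norm{u'}_{L_2} .
\end{equation}

Let $\Omega(a)=\norm{u(\cdot+a)-u}_{L_2}$ and $\Omega_*=\sup_{|a|\le6\delta}\Omega(a)$. By Jensen's inequality, $\norm{u-\Pi u}_{L_2}\lesssim\Omega_*$, and the sum of the squared jumps of $\Pi u$ is at most $C\Omega_*^2/\delta$. The first of these bounds settles the case $r=0$.

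For $0<r<\frac12$ we use the representation $\norm u^2\asymp\int_0^\infty\Omega(a)^2a^{-1-2r}\,da$. For $0<a\le\delta$, the bound on the jumps gives $\norm{\Pi u(\cdot+a)-\Pi u}_{L_2}^2\lesssim a\Omega_*^2/\delta$. Therefore
\[
\norm{u-\Pi u}^2\lesssim\delta^{-2r}\Omega_*^2+\int_0^\delta\Omega(a)^2a^{-1-2r}\,da .
\]
Since $\Omega(a)\lesssim\min(|a|^r\norm u,|a|\norm{u'}_{L_2})$, this proves \eqref{eq:jackson}.

For $-\frac12<r<0$, both inequalities follow by duality from the estimates just obtained for $|r|$. Here we use the identities
\[
\int(u-\Pi u)w=\int u(w-\Pi w)=\int(u-\Pi u)(w-\Pi w).
\]

Thus $\Pi$ extends continuously and maps $\cH$ into $S_\Lambda$. Split $\hat g$ at $|x|=1/\delta$. Apply the first inequality in \eqref{eq:jackson} to the high frequencies and the second to the low frequencies. We get
\begin{align*}
\norm{g-\Pi g}^2&\lesssim\tau_g(1/\delta)+\delta^{1+2H}\int_{|x|\le1/\delta}x^2|\hat g|^2\,dx\\
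&\lesssim\tau_g(1/\delta)+\delta^{1+2H}\int_0^{1/\delta}y^{2H}\tau_g(y)\,dy\lesssim A\delta^b .\qedhere
\end{align*}
\end{proof}

We can now prove the main estimate. We denote by $W_2^\sigma$ the Sobolev space of order $\sigma$ on $\R$, and we regard $h_T$ as a distribution on $\R$ supported in $[0,T]$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:main} hold, and let $\beta$ be given by \eqref{eq:beta}.
\begin{enumerate}[(i)]
\item For every grid $\Lambda$ of $[0,T]$,
\[
0\le1-\frac{\var\hat\theta_T}{\var\hat\theta_\Lambda}\le C(H,\kappa)\Bigl(\frac{|\Lambda|}T\Bigr)^\beta .
\]
\item The weight $h_T$ belongs to $W_2^\sigma$ for all $\sigma<\frac12-H+\frac\beta2$. Consequently, $h_T\in L_p$ whenever $2\le p<\infty$ and $p(2H-\beta)<2$.
\item For almost every $t\in(0,T]$ there is a constant $C_t$, depending also on the noise, such that $1-\var\hat\theta_t/\var\hat\theta_\Lambda\le C_t|\Lambda|$ for all grids $\Lambda$ of $[0,t]$.
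\end{enumerate}
\end{theorem}

\begin{proof}
Rescale the interval to $[-1,1]$ and write $h$ for the weight. Theorem~\ref{th:info} and Lemma~\ref{lem:tail} give
\begin{equation}\label{eq:tail}
\tau_h(y)\le M_h(y)\lesssim y^{-\beta}
\end{equation}
for $y\ge1$. This also holds for $0<y<1$, since $\norm h^2\lesssim I(2)\lesssim1$. Now (i) follows from \eqref{eq:loss} and Lemma~\ref{lem:approx}. Statement (ii) follows from \eqref{eq:tail} by summation over dyadic frequency intervals and by the Sobolev embedding theorem.

The monotone function $I$ is differentiable at almost every $t$. At such a point, $I(t)-I(t-\delta)=O(\delta)$. Lemma~\ref{lem:tail}, applied to $[0,t]$ after rescaling, then gives \eqref{eq:tail} with $1$ in place of $\beta$. Lemma~\ref{lem:approx} yields (iii).
\end{proof}

\subsection{Examples}
The first example shows that the exponent $\beta$ is sharp.

\begin{example}\label{ex:extremal}
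Let $H\in(0,1)$, $\kappa>1$ and $T=2$; other horizons are obtained by scaling. Let $x_1<x_2<\cdots$ be the positive zeros of $J_{-H}+J_{1-H}$, and put $w_j=1/\cK(x_j,x_j)$. The recurrence relations for Bessel functions give $A_0'=-A_1$ and $A_1'=A_0+(2H-1)A_1/x$. Hence
\[
\cK(x,x)=A_0^2+A_1^2+(2H-1)A_0A_1/x .
\]
Together with the asymptotics of Bessel functions, this gives
\begin{equation}\label{eq:zeros}
\begin{gathered}
x_j=\pi j+x_*+O(1/j),\qquad w_j=w_*j^{1-2H}+O(j^{-2H}),\\
w_jA_1(x_j)^2=\tfrac12+O(1/j),
\end{gathered}
\end{equation}
with constants $x_*\in\R$ and $w_*>0$. Let $\xi_j,\xi_j'$ be independent standard Gaussian variables, independent of $B^H$, and define
\begin{equation}\label{eq:extremal}
B_t=B_t^H+\sqrt{\kappa-1}\,\sum_{j\ge1}\sqrt{w_j}\int_0^t(\xi_j\cos x_ju+\xi_j'\sin x_ju)\,du .
\end{equation}
The series converges in mean square, and $B$ has stationary increments. Its covariance form is $\Gamma=\Gamma^H+(\kappa-1)P$, where
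\[
P(g,g)=\sum_{j\ge1}w_j|\hat g(x_j)|^2 .
\]
Since $A_1(x_j)=-A_0(x_j)$, formula \eqref{eq:kernel} shows that the kernels $\cK(\cdot,x_j)$ are pairwise orthogonal. Bessel's inequality gives $0\le P\le\Gamma^H$ on an interval of length $2$. Thus Assumption~\ref{ass:main} holds.
\end{example}

\begin{theorem}\label{th:sharp}
For the noise \eqref{eq:extremal} and $T=2$, the following statements hold.
\begin{enumerate}[(i)]
\item $I(2)-I(2-\delta)\asymp\delta^\beta$ for $0<\delta\le1$, and $I'\notin L_{1/(1-\beta)}[1,2]$.
\item $h_T\notin W_2^\sigma$ for $\sigma=\frac12-H+\frac\beta2$. Also, $h_T\notin L_p$ if $1<p<\infty$ and $p(2H-\beta)\ge2$.
\item If $\beta\ne2H$, then for the regular grid $\Lambda_N$ with $N$ cells,
\[
1-\frac{\var\hat\theta_T}{\var\hat\theta_{\Lambda_N}}\asymp N^{-\beta},\qquad N\ge1 .
\]
\end{enumerate}
For every $H$ and $\kappa$, including the case $\beta=2H$, Theorem~\ref{th:main}(i) becomes false if $\beta$ is replaced by a larger number.
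\end{theorem}

\begin{proof}
We work on $[-1,1]$ and first verify \eqref{eq:firstorder} for $\Gamma^0=\Gamma^H$. The Fourier transforms of $1^\sharp$ and $e^\sharp$ are $\cK(\cdot,0)$ and $\cK(\cdot,iy)$. For real $x$,
\[
\cK(x,0)=\frac{A_0(0)A_1(x)}x,\qquad
\re\cK(x,iy)=\frac{xa_0A_1(x)+ya_1A_0(x)}{x^2+y^2} .
\]
Using \eqref{eq:fbm}, \eqref{eq:zeros} and $a_0\asymp a_1$, we obtain
\begin{align*}
-\frac{P(1^\sharp,e^\sharp)}{\Gamma^H(1^\sharp,e^\sharp)}
&=\sum_{j\ge1}w_jA_1(x_j)^2\Bigl(\frac{y^2}{x_j(x_j^2+y^2)}-\frac{a_0}{a_1}\,\frac y{x_j^2+y^2}\Bigr)\\
&=\frac{\log y}{2\pi}+O(1).
\end{align*}
By Theorem~\ref{th:compare}(iii), $D(y)\asymp y^{-\beta}$. Let $h$ be the weight for the noise \eqref{eq:extremal}. Lemma~\ref{lem:tail} and Theorem~\ref{th:info} give
\[
M_h(y)\asymp I(2)-I(2-1/y)\asymp y^{-\beta},\qquad y\ge1 .
\]
If $I'$ belonged to $L_{1/(1-\beta)}[1,2]$, H\"older's inequality would give $I(2)-I(2-\delta)=o(\delta^\beta)$. This proves (i).

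For $R>1$ we have $M_h(Ry)\le R^{-2}M_h(y)+\tau_h(y)$. Choosing $R$ large, we get
\begin{equation}\label{eq:twosided}
\tau_h(y)\asymp y^{-\beta},\qquad y\ge1 .
\end{equation}
Hence the integral of $|\hat h|^2|x|^{1-2H+\beta}$ over $|x|>y$ does not tend to zero, which proves the first part of (ii). If $h\in L_p$ with $1<p<\infty$, then H\"older's inequality gives
\[
\br{1,e}=\int_{-1}^1h(t)e^{yt}\,dt=o(y^{1/p-1}e^y).
\]
By Corollary~\ref{cor:D}, $D(y)=o(y^{2/p-2H})$, which forces $p(2H-\beta)<2$. This completes the proof of (ii).

The upper bound in (iii) is Theorem~\ref{th:main}(i). If the lower bound fails, then by \eqref{eq:loss} there is a sequence of pairs $(N,g)$ with $g\in S_{\Lambda_N}$ and $N^\beta\norm{h-g}^2\to0$. The function $|x\hat g(x)|$ has period $\pi N$. Summation over its periods shows that
\[
\tau_g(k\pi N)\asymp k^{-2H}\tau_g(\pi N),\qquad k=1,2,\dots
\]
On the other hand, $|\sqrt{\tau_g}-\sqrt{\tau_h}|\le\norm{h-g}$. By \eqref{eq:twosided}, for each fixed $k$ we eventually have $\tau_g(k\pi N)\asymp(kN)^{-\beta}$, with constants independent of $k$. Thus $k^{-\beta}\asymp k^{-2H}$ for all $k$, which is impossible if $\beta\ne2H$.

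Finally, let $\beta=2H$, and use the noise \eqref{eq:extremal} with a parameter $\kappa'\in(1,\kappa)$. It satisfies Assumption~\ref{ass:main} with the constant $\kappa$. Statement (iii) applies to it, with an exponent that tends to $\beta$ as $\kappa'\to\kappa$.
\end{proof}

\begin{corollary}\label{cor:L2}
Let $H\in(1/2,1)$, $\kappa>1$ and $T>0$. If $(\kappa-1)/(\kappa+1)<\sin\pi H$, then $h_T\in L_2[0,T]$ for every noise satisfying Assumption~\ref{ass:main}. Otherwise there is a noise that satisfies Assumption~\ref{ass:main}, has a kernel $K\in L_1[-T,T]$, and for which \eqref{eq:integral} has no solution in $L_2[0,T]$.
\end{corollary}

\begin{proof}
By \eqref{eq:beta}, the stated inequality is equivalent to $\beta>2H-1$. So the first assertion is Theorem~\ref{th:main}(ii) with $p=2$.

For $H>1/2$ the space $L_2[0,T]$ is continuously embedded in $\cH$, and any $L_2$ solution of \eqref{eq:integral} must coincide with $h_T$. In view of Theorem~\ref{th:sharp}(ii), it remains to check that the noise \eqref{eq:extremal} has an integrable kernel. This kernel is
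\[
K(t)=H(2H-1)|t|^{2H-2}+(\kappa-1)\sum_{j\ge1}w_j\cos x_jt .
\]
By \eqref{eq:zeros}, on $[-2,2]$ the series differs from $w_*\re\bigl(e^{ix_*t}\sum j^{1-2H}e^{i\pi jt}\bigr)$ by a uniformly convergent one. By Abel summation, the latter series converges off $2\mathbb Z$, and its partial sums are bounded by $C\dist(t,2\mathbb Z)^{2H-2}$. Hence it converges in $L_1[-2,2]$.
\end{proof}

\begin{example}
Let $B$ be the sum of a Wiener process and an independent noise with a nonzero kernel $K\in L_1[-T,T]$. This is the extended model of \citet{MRS}. Assumption~\ref{ass:main} holds with $H=1/2$ and $\kappa=1+\norm K_{L_1[-T,T]}$. Thus Theorem~\ref{th:main}(i) bounds the sampling loss in terms of $\norm K_{L_1[-T,T]}$ and $|\Lambda|/T$ alone.
\end{example}

\begin{example}
Let $\Gamma(g,g)=\int|\hat g|^2\,d\mu$, where $\mu$ is even and locally finite. Suppose that on some set $\{|x|>R\}$ the measure $\mu$ has a density between $c|x|^{1-2H}$ and $\kappa c|x|^{1-2H}$, with $c>0$. Then statements (i) and (ii) of Theorem~\ref{th:main} hold for every $T$, with a constant that depends on $\mu$ and $T$.

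To see this, rescale to $[-1,1]$. Replace $\mu$ on $[-R,R]$ by $c|x|^{1-2H}dx$, and denote the resulting measure, form and weight by $\mu_1$, $\Gamma_1$ and $h_1$. A multiple of $\Gamma_1$ satisfies Assumption~\ref{ass:main}. The form $\Gamma-\Gamma_1$ is compact on $\cH$, and $\Gamma(g,g)>0$ for $g\ne0$ because $\hat g$ is entire. So the two forms are equivalent.

The weight $h$ of $\Gamma$ is even. With respect to $\Gamma_1$ it represents the smooth even function
\[
\psi(t)=1-\int\hat h(x)\cos xt\,d(\mu-\mu_1)(x).
\]
The element that represents $\psi'$ with respect to $\Gamma_1$ is odd, so it equals $g'$ for some $g\in\cH$. For every test function $f$ on $(-1,1)$,
\[
\Gamma_1(h-g,f')=\int\psi f'\,dt+\Gamma_1(g',f)=0 .
\]
The functions $f'$ are dense in the kernel of the functional $1$, and hence $h-g$ is a multiple of $h_1$. Since $\tau_g(y)=O(y^{-2})$, we get $\tau_h(y)=O(y^{-\beta})$. The rest of the proof of Theorem~\ref{th:main}(i),(ii) is unchanged.

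If the density is asymptotic to $c|x|^{1-2H}$ at infinity, then $\kappa$ can be taken arbitrarily close to $1$. In this case $h_T\in L_2[0,T]$, and the sampling loss is $O(|\Lambda|^{1-\varepsilon})$ for every $\varepsilon>0$. This applies to any finite sum of independent fractional Brownian motions, with $H$ equal to the smallest Hurst index.
\end{example}

\end{document}
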